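\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\rE}{\mathrm{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Isotropic Covariance Matrix Functions on Spheres\\ Cross Time via Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Let a second-order vector random field be isotropic and mean square continuous on a sphere of dimension $d\ge1$, and stationary in discrete or continuous time. Ma showed that its time-symmetrized covariance matrix function is an ultraspherical series whose coefficients are stationary covariance matrix functions. We give a short proof that needs no symmetrization. The covariance at distance $\vartheta$ is the bilinear form of the operator that averages over points at distance $\vartheta$. The binomial theorem suffices to diagonalize this operator, and the expansion is then Parseval's identity. We do not use Schoenberg's theorem, the addition or Funk--Hecke formulas, a summability method, or representation theory. The same calculation yields the converse, the expansion on the Hilbert sphere, and a random series with a prescribed covariance of this type.

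\medskip
\noindent{\bf Mathematics Subject Classification (2020)}\quad 60G60 $\cdot$ 42A82 $\cdot$ 33C45

\section{Introduction}

Let $\{\bZ(\x;t),\ \x\in\Sp^d,\ t\in\T\}$ be an $\R^m$-valued random field with finite second moments. Here $\Sp^d$ is the unit sphere of $\R^{d+1}$, $d\ge1$, and $\T=\R$ or $\mathbb{Z}$. A prime denotes transposition, and $\vartheta(\x,\y)=\arccos(\x'\y)$ is the spherical distance. We call the field \emph{isotropic} on $\Sp^d$ and \emph{stationary} on $\T$ when its mean is constant and
\[
\cov(\bZ(\x;s),\bZ(\y;t))=\bC(\vartheta(\x,\y);s-t)
\]
for some $m\times m$ matrix function $\bC$. It is \emph{mean square continuous on $\Sp^d$} when each map $\x\mapsto Z_i(\x;t)$ is continuous into $L^2(\Omega)$, where $\Omega$ is the underlying probability space. For an isotropic and stationary field this is equivalent to continuity of $\bC$ in $\vartheta$.

A matrix function $\bB(t)$ is a \emph{stationary covariance matrix function} on $\T$ if $\bB(-t)=\bB(t)'$ and
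\[
\sum_{k,l}\ba_k'\bB(t_k-t_l)\ba_l\ge0
\]
for all finite families $t_k\in\T$, $\ba_k\in\R^m$. Equivalently, it is the covariance of a stationary Gaussian process. By the Cauchy--Schwarz inequality, each entry of $\bB(t)$ is then at most $\tr\bB(0)$ in absolute value.

For a scalar field without time, Schoenberg \cite{Sch} expanded the covariance in ultraspherical polynomials, with nonnegative summable coefficients. The theorem reproved here is its space-time matrix version, due to Ma \cite[Theorem 1]{Ma}, which expands $\{\bC(\vartheta;t)+\bC(\vartheta;-t)\}/2$. Ma applies the purely spatial matrix theorem \cite{Ma12} to the fields $\bZ(\x;0)\pm\bZ(\x;t)$. He then identifies the coefficients through an auxiliary process and the Funk--Hecke formula. An extension to compact two-point homogeneous spaces appears in \cite{MM}.

Expansions without symmetrization are also known. Berg and Porcu \cite{BP} treat scalar functions on the product of $\Sp^d$ and a locally compact group. Matrix functions on $\Sp^d\times\R^k$ are treated in \cite[Theorem A.2]{APFM}, and more general kernels are reduced to Schoenberg's theorem in \cite{KV}. The direct proof in \cite{BP} follows Schoenberg's plan. Positivity of the coefficients comes from the positive definiteness of the ultraspherical polynomials, a consequence of the addition formula, together with the Schur product theorem. Convergence comes from the Funk--Hecke formula and the Abel summability of spherical harmonic series. A different route, for fields without time, uses the stochastic Peter--Weyl theorem and Schur's lemma \cite[Chapter 5]{MP}, \cite{DL}.

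Our proof starts from the observation that isotropy can be written as
\[
C_{ij}(\vartheta;s-t)=\langle M_\vartheta Z_i(\cdot\,;s),\,Z_j(\cdot\,;t)\rangle
\]
for a centred field, where $M_\vartheta$ is the spherical mean at distance $\vartheta$. Diagonalizing $M_\vartheta$ gives the expansion, the positivity of its coefficients and its convergence in one step. The contribution is this proof; the expansions themselves are known.

The ingredients have earlier sources. The eigenvalue equation for $M_\vartheta$ is Gegenbauer's product formula. We obtain it by the device familiar from Lancaster expansions, that a symmetric operator which does not raise degrees has orthogonal polynomials as eigenfunctions \cite{Lan,DKS}. The closest use of $M_\vartheta$ known to us is by DeCorte and Pikhurko \cite[Sections 5, 7, 8]{DP}, who prove self-adjointness with a random pair of points, as we do. They expand $\langle M_\vartheta f,f\rangle$ for deterministic $f$ by invoking Schoenberg's theorem, and find the eigenvalues from the Funk--Hecke formula. Here the implications run the other way. A finite analogue is Delsarte's proof of his inequalities for association schemes \cite{Del}.

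Section 2 states the covariance expansions, Section 3 gives a random series, and Section 4 compares the methods. All proofs are in Section 5. The main theorem needs only Subsections 5.1 and 5.2.

\section{Covariance Matrix Structures}

Let $\sigma$ be the uniform probability measure on $\Sp^d$. For $\ba\in\Sp^d$, the law $\mu$ of $\ba'\x$ under $\sigma$ has density proportional to $(1-u^2)^{d/2-1}$ on $(-1,1)$. Let $R_n$, $n\ge0$, be the orthogonal polynomials of $\mu$, normalized by $R_n(1)=1$, and put $h_n=(\int R_n^2\,d\mu)^{-1}$. In the usual notation \cite[Section 4.7]{Sze},
\[
R_n(\cos\vartheta)=\cos n\vartheta\quad(d=1),\qquad
R_n=P_n^{(\frac{d-1}2)}\big/P_n^{(\frac{d-1}2)}(1)\quad(d\ge2),
\]
where $P_n^{(\lambda)}$ is the ultraspherical polynomial and $P_n^{(\lambda)}(1)>0$ for $\lambda>0$. Orthogonality is the only property of $R_n$ that we take for granted.

Scalar random fields on the sphere are regarded as elements of the Hilbert space
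\[
\cH=L^2(\Sp^d,\sigma;L^2(\Omega)),\qquad
\langle f,g\rangle=\int\rE\{f(\x)g(\x)\}\,d\sigma(\x).
\]
Finite sums of fields $\xi\varphi(\x)$, with $\xi\in L^2(\Omega)$ and $\varphi$ a continuous function, are dense in $\cH$. For a mean square continuous field $f$, its \emph{spherical mean} is
\[
(M_\vartheta f)(\x)=\text{the average of }f(\x\cos\vartheta+\bv\sin\vartheta)
\text{ over unit vectors }\bv\perp\x .
\]
When $d=1$ this is an average of two values.

\begin{lemma}\label{lem}
Let $d\ge1$ and $\vartheta\in[0,\pi]$.
\begin{itemize}
\item[(i)] $M_\vartheta$ extends to a self-adjoint contraction on $\cH$.
\item[(ii)] For each $\ba\in\Sp^d$, the function $\x\mapsto R_n(\ba'\x)$ is an eigenfunction of $M_\vartheta$ with eigenvalue $R_n(\cos\vartheta)$. In particular, $|R_n(\cos\vartheta)|\le1$.
\item[(iii)] Let $\Pi_n$ be the orthogonal projection onto the closed span $\cH_n$ of the fields $\xi R_n(\ba'\x)$, $\xi\in L^2(\Omega)$, $\ba\in\Sp^d$. Then $\cH$ is the orthogonal sum of the $\cH_n$, and
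\begin{equation}\label{parseval}
\langle M_\vartheta f,g\rangle=\sum_{n=0}^\infty\langle\Pi_nf,\Pi_ng\rangle\,R_n(\cos\vartheta),\qquad f,g\in\cH.
\end{equation}
\end{itemize}
\end{lemma}

\begin{theorem}\label{main}
Let $d\ge1$, and let $\bZ$ be an $m$-variate second-order field that is isotropic and mean square continuous on $\Sp^d$ and stationary on $\T$. Then
\begin{equation}\label{exp}
\bC(\vartheta;t)=\sum_{n=0}^\infty\bB_n(t)R_n(\cos\vartheta),\qquad\vartheta\in[0,\pi],\ t\in\T,
\end{equation}
where each $\bB_n$ is a stationary covariance matrix function on $\T$ and $\sum_n\bB_n(0)=\bC(0;0)$. The series converges absolutely and uniformly on $[0,\pi]\times\T$, and
\begin{equation}\label{coef}
\bB_n(t)=h_n\int\bC(\arccos u;t)R_n(u)\,d\mu(u).
\end{equation}
If $\T=\R$ and $\bZ$ is also mean square continuous in time, each $\bB_n$ is continuous.
\end{theorem}

Ma's theorem is the part of (\ref{exp}) that is even in $t$.

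\begin{corollary}[{\cite[Theorem 1]{Ma}}]\label{cor}
Under the assumptions of Theorem \ref{main}, write $P_n=P_n^{(\frac{d-1}2)}$ if $d\ge2$, and $P_n(\cos\vartheta)=\cos n\vartheta$ if $d=1$. Then
\[
\frac{\bC(\vartheta;t)+\bC(\vartheta;-t)}2=\sum_{n=0}^\infty\bB_n^*(t)P_n(\cos\vartheta),
\qquad\bB_n^*(t)=\frac{\bB_n(t)+\bB_n(-t)}{2P_n(1)}.
\]
Each $\bB_n^*$ is a stationary covariance matrix function with symmetric values, and $\sum_n\bB_n^*(t)P_n(1)$ converges for every $t$. If $\bC$ is even in $t$, the series equals $\bC$.
\end{corollary}

The form (\ref{exp}) characterizes these covariances; compare \cite[Theorem 2]{Ma}.

\begin{theorem}\label{char}
Let $d\ge1$. An $m\times m$ matrix function $\bC(\vartheta;t)$, continuous in $\vartheta$, is the covariance matrix function of a centred Gaussian field on $\Sp^d\times\T$ if and only if it has the form (\ref{exp}), with stationary covariance matrix functions $\bB_n$ such that $\sum_n\bB_n(0)$ converges.
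\end{theorem}

Multiplying the Gaussian field by an independent positive random variable with second moment $1$ gives elliptically contoured fields with the same covariance.

Finally, let $\Sp^\infty$ be the unit sphere of $\ell^2$. The next result corresponds to \cite[Theorem 3]{Ma}, whose symmetrized form follows as in Corollary \ref{cor}.

\begin{theorem}\label{inf}
If an $m$-variate second-order field is isotropic and mean square continuous on $\Sp^\infty$ and stationary on $\T$, then
\begin{equation}\label{power}
\bC(\vartheta;t)=\sum_{n=0}^\infty\bB_n(t)\cos^n\vartheta,\qquad\vartheta\in[0,\pi],\ t\in\T,
\end{equation}
with stationary covariance matrix functions $\bB_n$ such that $\sum_n\bB_n(0)$ converges. They are continuous if $\T=\R$ and the field is mean square continuous in time. Conversely, every such series is the covariance matrix function of a Gaussian field on $\Sp^\infty\times\T$.
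\end{theorem}

\section{Series Representations}

The following construction is that of \cite[Theorem 4]{Ma}, in a normalization that also covers the circle.

\begin{theorem}\label{series}
Let $d\ge1$. Let $\{\bV_n(t),\ t\in\T\}$, $n\ge0$, be centred, mutually uncorrelated $m$-variate processes with stationary covariance matrix functions $\bB_n$, and suppose that $\sum_n\bB_n(0)$ converges. Let $\bU$ be uniform on $\Sp^d$ and independent of the family $(\bV_n)$. Then
\[
\bZ(\x;t)=\sum_{n=0}^\infty h_n^{1/2}\,\bV_n(t)R_n(\x'\bU)
\]
converges in mean square. It defines a centred field that is mean square continuous on $\Sp^d$ and has covariance matrix function (\ref{exp}).
\end{theorem}

\section{Concluding Remarks}

A proof that starts from the coefficient formula (\ref{coef}) must show separately that the coefficients are covariances, that they are summable, and that the series has the right sum at every point. All three facts are visible in (\ref{parseval}). The coefficients are Gram matrices, they are summable by Bessel's inequality, and the identity holds for each $\vartheta$ from the outset. The time variable and the $m$ components serve only as labels for vectors in $\cH$, so no reduction to a scalar or purely spatial theorem is needed.

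The work lies in Lemma \ref{lem}, which is proved in full below. Besides elementary Hilbert space theory, it uses the Stone--Weierstrass theorem and the uniqueness of the invariant probability measure on an orbit of a compact group. The spaces $\cH_n$ do consist of spherical harmonics with random coefficients, but we never need their harmonicity, dimension, irreducibility or reproducing kernel. The positive definiteness of $R_n(\x'\y)$ is not used for Theorem \ref{main}. It appears afterwards, in (\ref{conv}).

\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

(i) Take $X$ uniform on $\Sp^d$ and, given $X$, take $Y$ uniform among the points at distance $\vartheta$ from $X$. The laws of $(X,Y)$ and $(Y,X)$ are both $O(d+1)$-invariant and carried by the pairs at distance $\vartheta$. These pairs form a single orbit, so the two laws coincide. Call the common law $\tau$. For mean square continuous $f$ and $g$,
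\begin{equation}\label{pair}
\langle M_\vartheta f,g\rangle=\int\rE\{f(\y)g(\x)\}\,d\tau(\x,\y).
\end{equation}
This is symmetric in $f$ and $g$. Since both marginals of $\tau$ are $\sigma$, its absolute value is at most $\|f\|\,\|g\|$. Part (i) follows by density.

(ii) Put $u=\ba'\x$. The component of $\ba$ orthogonal to $\x$ has length $\sqrt{1-u^2}$. Hence, for a uniform unit vector $\bv\perp\x$, the variable $\ba'\bv$ is distributed as $\eta\sqrt{1-u^2}$, where $\eta$ is one coordinate of a uniform point of $\Sp^{d-1}$. So for every polynomial $p$, the operator $M_\vartheta$ sends $p(\ba'\x)$ to $(Tp)(\ba'\x)$, where
\begin{equation}\label{T}
(Tp)(u)=\rE\,p\bigl(u\cos\vartheta+\eta\sqrt{1-u^2}\,\sin\vartheta\bigr).
\end{equation}
The odd moments of $\eta$ vanish, so the binomial theorem shows that $Tp$ is a polynomial of degree at most $\deg p$. By (i), every polynomial $q$ of degree less than $n$ satisfies
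\[
\int(TR_n)\,q\,d\mu=\int R_n\,(Tq)\,d\mu=0 .
\]
Thus $TR_n$ is a multiple of $R_n$. Setting $u=1$ in (\ref{T}) shows that the multiple is $R_n(\cos\vartheta)$.

(iii) By (ii), $M_\vartheta$ acts on $\cH_n$ as the scalar $R_n(\cos\vartheta)$, for every $\vartheta$. If $n\ne k$, the scalars on $\cH_n$ and $\cH_k$ differ for some $\vartheta$, so $\cH_n\perp\cH_k$ by self-adjointness.

Suppose that $g$ is orthogonal to every $\cH_n$. Then $\langle g,\xi(\ba'\x)^k\rangle=0$ for all $\xi$ and $k$ and, by homogeneity, all $\ba\in\R^{d+1}$. Comparing coefficients in $\ba$ shows that $g$ is orthogonal to $\xi$ times any monomial in $\x$. By the Stone--Weierstrass theorem, $g=0$. Hence $\cH=\bigoplus_n\cH_n$, and (\ref{parseval}) is Parseval's identity. \hfill$\square$

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}

Subtract the mean and put $z_i(t)=Z_i(\cdot\,;t)\in\cH$. For $f=z_i(s)$ and $g=z_j(t)$, the integrand in (\ref{pair}) is the constant $C_{ij}(\vartheta;s-t)$. Therefore (\ref{parseval}) reads
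\begin{equation}\label{key}
C_{ij}(\vartheta;s-t)=\sum_{n=0}^\infty\langle\Pi_nz_i(s),\Pi_nz_j(t)\rangle\,R_n(\cos\vartheta).
\end{equation}
The absolute values of the coefficients sum to at most $\|z_i(s)\|\,\|z_j(t)\|$, and $|R_n|\le1$. We may thus integrate term by term against $R_n\,d\mu$. This shows that the $n$th coefficient is the $(i,j)$ entry of $\bB_n(s-t)$, as defined by (\ref{coef}), and proves (\ref{exp}).

Being given by inner products, $\bB_n$ satisfies $\bB_n(-t)=\bB_n(t)'$ and
\[
\sum_{k,l}\ba_k'\bB_n(t_k-t_l)\ba_l=\Bigl\|\sum_{k,i}a_{ki}\,\Pi_nz_i(t_k)\Bigr\|^2\ge0 .
\]
Taking $\vartheta=0$ and $s=t$ in (\ref{key}) gives $\sum_n\bB_n(0)=\bC(0;0)$. The summable bound $\tr\bB_n(0)$ on the entries of the $n$th term gives absolute and uniform convergence. Finally, $\|z_i(s)-z_i(t)\|^2=\rE\{Z_i(\x;s)-Z_i(\x;t)\}^2$ for any $\x$, so mean square continuity in time makes $\bB_n$ continuous.

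For the corollary, average (\ref{exp}) at $t$ and $-t$. The function $\bB_n(-t)=\bB_n(t)'$ is again a stationary covariance matrix function. Hence so is $\bB_n^*$, and its values are symmetric. The case $\vartheta=0$ gives the convergence of $\sum_n\bB_n^*(t)P_n(1)$. \hfill$\square$

\subsection{Proof of Theorems \ref{char} and \ref{series}}

Given $\x'\bU=\cos\vartheta$, the point $\bU$ is uniform among the points at distance $\vartheta$ from $\x$. By Lemma \ref{lem}(ii), the conditional mean of $R_n(\y'\bU)$ is then $R_n(\cos\vartheta)R_n(\x'\y)$. Therefore
\begin{equation}\label{conv}
\rE\{R_n(\x'\bU)R_n(\y'\bU)\}=R_n(\x'\y)\int R_n^2\,d\mu=h_n^{-1}R_n(\x'\y).
\end{equation}
The terms of the series in Theorem \ref{series} are centred and mutually uncorrelated. By (\ref{conv}), the $n$th has covariance $\bB_n(s-t)R_n(\x'\y)$. Since $\sum_n\tr\bB_n(0)<\infty$, the series converges in mean square and has covariance (\ref{exp}). That function is continuous in $\vartheta$ by uniform convergence. This proves Theorem \ref{series}.

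In Theorem \ref{char}, necessity is Theorem \ref{main}. For sufficiency, apply Theorem \ref{series} to independent Gaussian processes $\bV_n$. Kolmogorov's extension theorem then provides a centred Gaussian field with the same covariance. \hfill$\square$

\subsection{Proof of Theorem \ref{inf}}

We let $d\to\infty$, following Schoenberg \cite{Sch}; the convergence of the coefficients was noted in \cite[Theorem 3.10]{BP}. A superscript $(d)$ marks the objects attached to the restriction of the field to $\Sp^d$.

The eigenvalue of $T$ on $R_n^{(d)}$ is the coefficient of $u^n$ in $T(u^n)$. By (\ref{T}), this gives Laplace's formula
\[
R_n^{(d)}(\cos\vartheta)=\rE\,w^n,\qquad w=\cos\vartheta+\mathrm{i}\,\eta\sin\vartheta .
\]
Fix $0<\vartheta<\pi$ and put $c=\cos\vartheta$. Since $|w|\le1$, factoring $w^n-c^n$ gives $|w^n-c^n|\le|\eta|/(1-|c|)$. As $\rE\eta^2=1/d$, we obtain
\[
\sup_n|R_n^{(d)}(c)-c^n|\le\frac1{(1-|c|)\sqrt d}.
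\]

For fixed $t$, consider the power series $\sum_n\bB_n^{(d)}(t)\zeta^n$. By Theorem \ref{main}, the absolute values of the coefficients of each entry sum to at most $\tr\bC(0;0)$. These series are therefore uniformly bounded on the unit disc. By (\ref{exp}) and the last estimate, they converge to $\bC(\arccos\zeta;t)$ for $-1<\zeta<1$. By Vitali's theorem they converge locally uniformly in the disc. Hence $\bB_n(t)=\lim_d\bB_n^{(d)}(t)$ exists, and (\ref{power}) holds for $0<\vartheta<\pi$.

Each $\bB_n$ is a stationary covariance matrix function, being a pointwise limit of such functions. Fatou's lemma gives $\sum_n\tr\bB_n(0)\le\tr\bC(0;0)$. Both sides of (\ref{power}) are thus continuous in $\vartheta$, and the identity extends to $[0,\pi]$.

The numbers $\tr\{\bB_n(0)-\bB_n(t)\}$ are nonnegative and sum to $\tr\{\bC(0;0)-\bC(0;t)\}$. If the field is mean square continuous in time, they tend to $0$ as $t\to0$. A centred process with covariance $\bB_n$ is then mean square continuous, so $\bB_n$ is continuous.

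Conversely, let $\bV_n$ be a centred process with covariance $\bB_n$. The $(i,j)$ entry of $(\x'\y)^n\bB_n(s-t)$ is the inner product of $\x^{\otimes n}\otimes V_{ni}(s)$ and $\y^{\otimes n}\otimes V_{nj}(t)$. The convergent sum (\ref{power}) is therefore a positive definite kernel, and so is the covariance of a Gaussian field. \hfill$\square$

\end{document}
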